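\documentclass[10pt,prl,aps,notitlepage]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,dsfont}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\1}{\mathds{1}}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\ch}[1]{\mathcal{#1}}
\newcommand{\sw}[1]{\widetilde{#1}}
\newcommand{\ket}[1]{\lvert#1\rangle}
\newcommand{\bra}[1]{\langle#1\rvert}
\newcommand{\op}[1]{\ket{#1}\!\bra{#1}}
\newcommand{\T}{\mathbb{T}}

\begin{document}

\title{Exact Strong Converse Exponent of the Second Law with Quantum Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When a controller can feed quantum side information back to a system, the work per copy needed to convert one state into another is set by a conditional free energy, as Ji, Gour, and Wilde have shown. That law fixes a threshold, but it does not say how well a conversion can be performed with less work. In this paper, we answer this question for arbitrary finite-dimensional initial and target states of a system and a memory. For $n$ independent copies and any work budget, we determine the largest attainable overlap with the target (one minus the trace distance) up to a factor $e^{O(\ln^2n)}$. Its exponent is a single-letter formula that pairs a sandwiched R\'enyi information of the initial state with an $\alpha$-$z$ R\'enyi information of the target. The converse already holds in a single shot. We deduce the work cost in the large- and moderate-deviation regimes of errors tending to one. Without a memory, the formula gives the trace-distance strong converse exponent of quantum dichotomies with invertible reference states, previously known for commuting or pure targets.
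\end{abstract}

\maketitle

\textbf{\textit{Introduction}}---A demon that holds information about a system can drive it more cheaply than an uninformed agent, and the second law with feedback quantifies the saving~\cite{SU,PHS}. Ji, Gour, and Wilde~\cite{JGW} extended this law to controllers that keep their side information in a quantum memory and return it coherently. Let $\rho_{SM}$ and $\rho'_{S'M'}$ be the initial and target states of a system and a memory, and let $\gamma_S$ and $\gamma'_{S'}$ be the Gibbs states at inverse temperature $\beta$. Their Theorem~4 says that converting $n$ copies, with any fixed error $\varepsilon\in(0,1)$ in trace distance, costs work
\begin{align}
W_n^\varepsilon=\beta^{-1}n\Delta+o(n),\qquad
\Delta:=I(\rho'_{S'M'}\|\gamma'_{S'})-I(\rho_{SM}\|\gamma_S). \label{eq:law}
\end{align}
Here $I(\rho_{SM}\|\gamma_S):=D(\rho_{SM}\|\gamma_S\otimes\rho_M)$, with $D$ the Umegaki relative entropy, is a generalized mutual information (GMI). Thus $\beta^{-1}\Delta$ is the change in conditional free energy, measured from equilibrium.

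Like any second law, Eq.~\eqref{eq:law} is statistical. Because of fluctuations, the \emph{overlap} $1-\varepsilon$ between the output and the target can be nonzero even when the work falls short of the threshold. A sharp form of the law should say how large it can be. The lower bounds in Ref.~\cite[Appendix~E]{JGW} imply that the overlap decays exponentially, but they do not identify the optimal decay rate, known as the \emph{strong converse exponent}.

Exact answers are available in special cases. Work extraction reduces to a composite hypothesis test~\cite{JGW}, whose exponent was found by Hayashi and Tomamichel~\cite{HT}. Without a memory, state conversion is the conversion of quantum dichotomies~\cite{WW,BST}. For that problem, Lipka-Bartosik \emph{et al.}~\cite{LB} obtained the large and moderate deviations at high error when the target commutes with its Gibbs state, and a converse bound otherwise. Berta and Yao~\cite{BY} obtained the exponent for all targets when the error is measured by fidelity. For the trace distance they treated pure targets and left the general case open. Related trace-distance results concern the smoothing of the max-relative entropy~\cite{SD} and decoupling~\cite{CGLQ}. To our knowledge, the exponent of general conversion was unknown both in the presence of a quantum memory and for mixed targets with energetic coherence.

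In this paper, we determine it for all finite-dimensional initial and target states. We first prove a single-shot limit that dominates both lower bounds of Ref.~\cite{JGW} (Theorem~\ref{thm:single}). We then show that, on $n$ copies, this limit is attained up to a factor $e^{O(\ln^2n)}$ in the overlap, uniformly in the work budget (Theorem~\ref{thm:exponent}). This extends Eq.~\eqref{eq:law} from fixed errors to errors that approach one at any exponential rate. It is also accurate enough to give the leading correction to Eq.~\eqref{eq:law} when $\ln^2n\ll\ln\frac1{1-\varepsilon}\ll n$ (Theorem~\ref{thm:work}). All proofs are in the Appendices and the Supplemental Material (SM).

The target enters the answer through the $\alpha$-$z$ R\'enyi relative entropies~\cite{AD} with $\alpha<1<z$. Members of this family have previously appeared in large-sample majorization of flat states~\cite{VTH} and, with $z=\alpha/2$, in state merging~\cite{BCRT}. Here the parameter $z$ is tied to the R\'enyi order used for the \emph{initial} state. Physically, it accounts for the different ways in which classical and quantum fluctuations of the target combine with the fluctuations of the extracted work.

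\textbf{\textit{Framework}}---We work in the resource theory of Ref.~\cite{JGW}. All systems are finite dimensional and $0<\beta<\infty$, so Gibbs states are invertible. A \emph{quantum-feedback-assisted Gibbs-preserving operation (QFGO)} processes the memory, sends a link $L$ to the system, and applies a control operation obeying Kelvin's principle:
\begin{align}
\ch{N}_{SM\to S'M'}=\ch{F}_{SL\to S'}\circ\ch{E}_{M\to LM'},\qquad
\ch{F}[\gamma_S\otimes Y_L]=\tr[Y_L]\,\gamma'_{S'}\quad\forall\,Y_L. \label{eq:qfgo}
\end{align}
Work is drawn from a battery with a trivial Hamiltonian, which counts as part of the system and is called $S_0$ before the operation and $S_1$ after it. A QFGO $\ch{N}_{S_0SM\to S_1S'M'}$ uses work $\beta^{-1}\ln(|S_0|/|S_1|)$ and has error
\begin{align}
\varepsilon=\delta\big(\ch{N}[\op{0}_{S_0}\otimes\rho_{SM}],\,\op{0}_{S_1}\otimes\rho'_{S'M'}\big),\qquad
\delta(\theta,\theta'):=\tfrac12\|\theta-\theta'\|_1 .
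\end{align}
The work cost $W_n^\varepsilon$ is the infimum of the work over QFGOs converting $(\rho^{\otimes n},\gamma^{\otimes n})$ into $(\rho'^{\otimes n},\gamma'^{\otimes n})$ with error at most $\varepsilon$.

Our optimal schemes belong to a smaller class. A \emph{thermal operation}~\cite{Janzing,HO} appends a bath in its Gibbs state, applies an energy-conserving unitary, and discards a subsystem; limits of such channels are included. Reference~\cite{JGW} proposes looking for a feedback-assisted version of this class. We call a QFGO a \emph{quantum-feedback-assisted thermal operation (QFTO)} if, in Eq.~\eqref{eq:qfgo}, the link can be given a trivial Hamiltonian and $\ch{F}$ can be chosen to be a thermal operation.

\begin{proposition}
\label{prop:thermal}
A QFGO is a QFTO if and only if it is covariant under time translations of the system.
\end{proposition}

The proof (SM, Sec.~\ref{sec:thermal}) lets the link carry a blank register. Kelvin's principle holds for every state of the link, so this register cannot supply work to the system. The cost of preparing it falls on the memory, whose energetics is not counted in $W_n^\varepsilon$.

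\textbf{\textit{Single-shot limit for general conversion}}---The $\alpha$-$z$ R\'enyi relative entropy~\cite{AD} and the associated optimized GMI are
\begin{align}
D_{\alpha,z}(\rho\|\xi):=\frac{1}{\alpha-1}\ln\tr\Big[\big(\rho^{\frac{\alpha}{2z}}\xi^{\frac{1-\alpha}{z}}\rho^{\frac{\alpha}{2z}}\big)^z\Big],\qquad
I^\downarrow_{\alpha,z}(\rho_{SM}\|\gamma_S):=\min_{\sigma_M}D_{\alpha,z}(\rho_{SM}\|\gamma_S\otimes\sigma_M).
\end{align}
The minimum is over states, and $D_{\alpha,z}:=+\infty$ if $\alpha>1$ and $\supp\,\rho\not\subseteq\supp\,\xi$. The choice $z=1$ gives the Petz-type quantities. The choice $z=\alpha$ gives the sandwiched ones~\cite{MDSFT,WWY,HT}, written $\sw{D}_\alpha$ and $\sw{I}^\downarrow_\alpha$.

We parametrize the orders by the open triangle $\T:=\{(s,u):s,u>0,\ s+u<1\}$ through
\begin{align}
\alpha:=\frac{1-s}{1-s-u},\qquad \alpha':=\frac{s}{s+u},\qquad z:=\frac1{s+u}. \label{eq:orders}
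\end{align}
Equivalently, $\alpha>1$ and $\alpha'\in(0,1)$ are arbitrary, while
\begin{align}
z=\frac{\alpha-\alpha'}{\alpha-1},\qquad \frac1u=\frac{\alpha}{\alpha-1}+\frac{\alpha'}{1-\alpha'}. \label{eq:inverse}
\end{align}
The role of $\Delta$ is taken over by
\begin{align}
G(s,u):=I^\downarrow_{\alpha',z}(\rho'_{S'M'}\|\gamma'_{S'})-\sw{I}^\downarrow_\alpha(\rho_{SM}\|\gamma_S).
\end{align}
For $w\in\mathbb{R}$ and $r\geq0$, define
\begin{align}
E(w):=\sup_{(s,u)\in\T}u\,\big(G(s,u)-w\big),\qquad
w^\star(r):=\sup_{(s,u)\in\T}\Big(G(s,u)-\frac ru\Big). \label{eq:E}
\end{align}

\begin{theorem}
\label{thm:single}
For every initial state, target state, and $\varepsilon\in[0,1)$, the single-shot work cost under QFGOs satisfies
\begin{align}
W_1^\varepsilon\geq\beta^{-1}w^\star\Big(\ln\frac1{1-\varepsilon}\Big). \label{eq:single}
\end{align}
\end{theorem}

Each of the two lower bounds in Ref.~\cite[Appendix~E]{JGW} follows by restricting $(s,u)$ to a curve in $\T$ and weakening the resulting terms; see Appendix~C.

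\textbf{\textit{Exact strong converse exponent}}---Our main result is that Eq.~\eqref{eq:single} is essentially attained on many copies.

\begin{theorem}
\label{thm:exponent}
For every initial state $(\rho_{SM},\gamma_S)$ and target state $(\rho'_{S'M'},\gamma'_{S'})$, there is a constant $C$ such that the following holds for all integers $n\geq2$ and all $w\in\mathbb{R}$. Every QFGO that converts $n$ copies with work at most $\beta^{-1}nw$ has an error $\varepsilon$ satisfying
\begin{align}
1-\varepsilon\leq e^{-nE(w)}. \label{eq:converse}
\end{align}
Moreover, some QFTO with work at most $\beta^{-1}nw$ attains
\begin{align}
1-\varepsilon\geq e^{-nE(w)-C\ln^2n}. \label{eq:direct}
\end{align}
The exponent $E(w)$ is positive for $w<\Delta$ and zero for $w\geq\Delta$.
\end{theorem}

The optimal scheme is described in Appendix~B. It tests the system jointly with the fed-back memory and, upon success, prepares a flat state inside one energy eigenspace of the final system. This flat state is built from the leading eigenvectors of a compression of a spectral projector of $\rho'^{\otimes n}$. Optimizing its rank produces a Schatten norm, which is the origin of the parameter $z$.

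The exponent is therefore the same for QFGOs and QFTOs, even if both states have energetic coherence. Without a memory it is attained by ordinary thermal operations, with no link at all (Remark~\ref{rem:plain}). This differs from the regime of vanishing error, where thermal and Gibbs-preserving operations have different exponents already for work extraction~\cite{WRTT}.

\textbf{\textit{Generalized second law at high error}}---We next express Theorem~\ref{thm:exponent} in terms of work. Near the threshold, the answer involves a family of variances. For a state $(\rho_{SM},\gamma_S)$, write $\rho_{SM}=\sum_ip_i\op{i}$ in a complete eigenbasis. Put $Z:=\ln\rho_{SM}-\ln(\gamma_S\otimes\rho_M)-I(\rho_{SM}\|\gamma_S)\1$, with logarithms set to zero on kernels. For $s\in(0,1]$, define
\begin{align}
V_s:=\sum_{i,j}K_s(p_i,p_j)\,|\bra{i}Z\ket{j}|^2,\qquad
K_s(a,b):=\frac{(a-b)(a^s+b^s)}{2(a^s-b^s)},\qquad K_s(a,a):=\frac as. \label{eq:variance}
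\end{align}
Then $V:=V_1=\tr[\rho Z^2]$ is the usual information variance. Primes denote the same quantities for the target state.

\begin{theorem}
\label{thm:work}
Fix an initial and a target state. Let $\varepsilon_n\in(0,1)$ be bounded away from zero, and put $r_n:=\ln\frac1{1-\varepsilon_n}$.
\begin{itemize}
\item[(i)] If $r_n/n\to r\in[0,\infty)$, then $\lim_{n\to\infty}\frac1nW_n^{\varepsilon_n}=\beta^{-1}w^\star(r)$. Moreover, $w^\star(0)=\Delta$.
\item[(ii)] If $r_n/n\to0$ and $r_n/\ln^2n\to\infty$, then
\begin{align}
\beta W_n^{\varepsilon_n}=n\Delta-\sqrt{2nr_nV_\star}+o(\sqrt{nr_n}),\qquad
V_\star:=\inf_{0<s<1}\Big(\frac{V}{1-s}+V'_s\Big). \label{eq:moderate}
\end{align}
\end{itemize}
Statement (ii), and statement (i) for $r>0$, also hold with QFTOs in place of QFGOs.
\end{theorem}

Equation~\eqref{eq:law} is the case of constant $\varepsilon_n$ in (i). We use it only for the achievability at $r=0$.

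The variance $V_\star$ is sensitive to noncommutativity. For $a>b>0$ we have $K_s(a,b)=\frac{a-b}2\coth(\frac s2\ln\frac ab)$, and $K_s(a,0)=a/2$. Since $\coth x$ decreases and $x\coth x$ increases on $(0,\infty)$, we get $K_1\leq K_s\leq K_1/s$, and the second inequality is strict if $a\neq b$ and $s<1$. Hence
\begin{align}
V+V'\leq V_\star\leq\big(\sqrt V+\sqrt{V'}\big)^2. \label{eq:range}
\end{align}
If $\rho'$ commutes with $\gamma'\otimes\rho'_{M'}$, then $V'_s=V'/s$ and the standard deviations add, as in Ref.~\cite{LB}. If it does not commute and $V>0$, then the upper bound is strict, as the choice $s=\sqrt{V'}/(\sqrt V+\sqrt{V'})$ shows. For a pure target, $V'_s=V'$ and the variances add.

\textbf{\textit{Example}}---Let $S$ and $S'$ be qubits with trivial Hamiltonians. Initially $S$ has spectrum $(q,1-q)$ and there is no side information. The target is $\ket{\psi}_{S'M'}=\sqrt q\ket{00}+\sqrt{1-q}\ket{11}$, which requires quantum feedback when $0<q<1$. Let $H_\alpha$ be the R\'enyi entropy of $(q,1-q)$. The initial state has $\sw{I}^\downarrow_\alpha=\ln2-H_\alpha$. By H\"older's inequality, the target has
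\begin{align}
I^\downarrow_{\alpha',z}=\ln2-\frac1u\ln\max_\sigma\tr[\psi_{M'}\sigma^u]=\ln2+H_{1/(1-u)}.
\end{align}
Since $\alpha$ increases with $s$, the supremum in Eq.~\eqref{eq:E} is approached as $s\to0$, and
\begin{align}
E(w)=\sup_{\alpha>1}\frac{\alpha-1}{\alpha}\,(2H_\alpha-w).
\end{align}
The sandwiched bound of Ref.~\cite{JGW} yields exactly half of this exponent. Here $V'=V$ and $V_\star=2V$, whereas a commuting target with the same variance would have $V_\star=4V$.

\textbf{\textit{Discussion}}---We have determined how the best overlap with a target decays when the work supplied falls below the second law with quantum feedback. The result requires no commutativity, purity, or rank assumption on the initial and target states. It does assume finite dimensions and independent copies.

Several questions remain. Our achievability bound does not resolve overlaps larger than $e^{-C\ln^2n}$, and we do not know whether $\ln^2n$ can be replaced by $\ln n$. We have not treated the exponent with which the error vanishes above the threshold. Finally, it would be useful to know how small the blank register in the link of an optimal QFTO can be.

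\begin{thebibliography}{99}
\bibitem{SU} T. Sagawa and M. Ueda, Phys. Rev. Lett. \textbf{100}, 080403 (2008).
\bibitem{PHS} J. M. R. Parrondo, J. M. Horowitz, and T. Sagawa, Nat. Phys. \textbf{11}, 131 (2015).
\bibitem{JGW} K. Ji, G. Gour, and M. M. Wilde, Fundamental limits for thermodynamic control with quantum feedback, arXiv:2503.09012.
\bibitem{HT} M. Hayashi and M. Tomamichel, J. Math. Phys. \textbf{57}, 102201 (2016), arXiv:1408.6894.
\bibitem{WW} X. Wang and M. M. Wilde, Phys. Rev. Res. \textbf{1}, 033170 (2019).
\bibitem{BST} F. Buscemi, D. Sutter, and M. Tomamichel, Quantum \textbf{3}, 209 (2019).
\bibitem{LB} P. Lipka-Bartosik, C. T. Chubb, J. M. Renes, M. Tomamichel, and K. Korzekwa, PRX Quantum \textbf{5}, 020335 (2024), arXiv:2303.05524.
\bibitem{BY} M. Berta and Y. Yao, Strong converse exponent of quantum dichotomies, arXiv:2410.12576.
\bibitem{SD} R. Salzmann and N. Datta, Total insecurity of communication via strong converse for quantum privacy amplification, arXiv:2202.11090.
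\bibitem{CGLQ} H.-C. Cheng, L. Gao, S.-B. Li, and H. Qiu, Exponential analysis for trace-distance errors in quantum information theory, arXiv:2611.34468.
\bibitem{AD} K. M. R. Audenaert and N. Datta, J. Math. Phys. \textbf{56}, 022202 (2015).
\bibitem{VTH} F. Verhagen, M. Tomamichel, and E. Haapasalo, Conditions for large-sample majorization of pairs of flat states in terms of $\alpha$-$z$ relative entropies, arXiv preprint (2025).
\bibitem{BCRT} M. Berta, H.-C. Cheng, R. Rubboli, and M. Tomamichel, Strong converse exponent of quantum state merging, arXiv:2608.27202.
\bibitem{Janzing} D. Janzing, P. Wocjan, R. Zeier, R. Geiss, and T. Beth, Int. J. Theor. Phys. \textbf{39}, 2717 (2000).
\bibitem{HO} M. Horodecki and J. Oppenheim, Nat. Commun. \textbf{4}, 2059 (2013).
\bibitem{MDSFT} M. M\"uller-Lennert, F. Dupuis, O. Szehr, S. Fehr, and M. Tomamichel, J. Math. Phys. \textbf{54}, 122203 (2013).
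\bibitem{WWY} M. M. Wilde, A. Winter, and D. Yang, Commun. Math. Phys. \textbf{331}, 593 (2014).
\bibitem{WRTT} K. Watanabe, B. Regula, M. Tomamichel, and R. Takagi, Reliability of asymptotic work extraction, arXiv:2606.06318.
\bibitem{DJKR} I. Devetak, M. Junge, C. King, and M. B. Ruskai, Commun. Math. Phys. \textbf{266}, 37 (2006).
\bibitem{RGT} R. Rubboli, M. M. Goodarzi, and M. Tomamichel, Quantum conditional entropies from convex trace functionals, arXiv:2410.21976.
\bibitem{NS} M. Nussbaum and A. Szko{\l}a, Ann. Stat. \textbf{37}, 1040 (2009).
\bibitem{KW} M. Keyl and R. F. Werner, J. Math. Phys. \textbf{40}, 3283 (1999).
\bibitem{Aud} K. M. R. Audenaert \emph{et al.}, Phys. Rev. Lett. \textbf{98}, 160501 (2007).
\bibitem{Araki} H. Araki, Lett. Math. Phys. \textbf{19}, 167 (1990).
\bibitem{Tom} M. Tomamichel, \emph{Quantum Information Processing with Finite Resources} (Springer, 2016), Chap.~4.
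\bibitem{CL} E. A. Carlen and E. H. Lieb, Lett. Math. Phys. \textbf{83}, 107 (2008).
\bibitem{RT} R. Rubboli and M. Tomamichel, Commun. Math. Phys. \textbf{405}, 162 (2024).
\bibitem{MO} M. Mosonyi and T. Ogawa, Commun. Math. Phys. \textbf{334}, 1617 (2015).
\bibitem{Starr} R. M. Starr, Econometrica \textbf{37}, 25 (1969).
\end{thebibliography}

\begin{center}\textbf{\large Appendices}\end{center}

\textbf{\textit{Appendix~A: Properties of the $\alpha$-$z$ GMIs}}---With the orders in Eq.~\eqref{eq:orders}, the relative entropies are Schatten norms:
\begin{align}
e^{-uD_{\alpha',z}(\rho\|\xi)}=\big\|\rho^{\frac s2}\xi^u\rho^{\frac s2}\big\|_z=\big\|\xi^{\frac u2}\rho^{\frac s2}\big\|_{2z}^2,\qquad
e^{u\sw{D}_\alpha(\rho\|\xi)}=\big\|\xi^{-\frac{u}{2(1-s)}}\rho\,\xi^{-\frac{u}{2(1-s)}}\big\|_\alpha^{1-s}. \label{eq:norms}
\end{align}
The following properties are proved in SM, Sec.~\ref{sec:gmi}.

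\begin{proposition}
\label{prop:gmi}
Let $(s,u)\in\T$, and let $(\rho_{SM},\gamma_S)$ be a state.
\begin{itemize}
\item[(i)] Boundedness: $I^\downarrow_{\alpha',z}(\rho\|\gamma)$ and $\sw{I}^\downarrow_\alpha(\rho\|\gamma)$ lie between $0$ and $\ln(|M|\,\|\gamma^{-1}\|_\infty)$.
\item[(ii)] Additivity: $I^\downarrow_{\alpha',z}(\rho^{\otimes n}\|\gamma^{\otimes n})=nI^\downarrow_{\alpha',z}(\rho\|\gamma)$, and likewise for $\sw{I}^\downarrow_\alpha$.
\item[(iii)] Overlap bound: for all states $\theta,\theta',\xi$ with $\supp\,\theta\subseteq\supp\,\xi$,
\begin{align}
1-\delta(\theta,\theta')\leq\exp\Big(u\big[\sw{D}_\alpha(\theta\|\xi)-D_{\alpha',z}(\theta'\|\xi)\big]\Big).
\end{align}
\item[(iv)] Expansion: for fixed $s$ and $u\to0$,
\begin{align}
I^\downarrow_{\alpha',z}(\rho\|\gamma)=I(\rho\|\gamma)-\frac u2V_s+o(u),\qquad
\sw{I}^\downarrow_\alpha(\rho\|\gamma)=I(\rho\|\gamma)+\frac{u}{2(1-s)}V+o(u).
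\end{align}
\end{itemize}
\end{proposition}

The sandwiched parts of (ii) and (iv) are due to Ref.~\cite{HT}. The first part of (ii) is an instance of the multiplicativity of norms of completely positive maps~\cite{DJKR}; see also Ref.~\cite{RGT} for conditional entropies. We include a direct proof.

\textbf{\textit{Appendix~B: Optimal scheme for general conversion}}---Our schemes are specified by the following data.

\begin{definition}[Template]
A \emph{template of length $m$} consists of two parts.
\begin{itemize}
\item[(a)] A test $0\leq\Lambda\leq\1$ on $S^mM^m$ that commutes with $\gamma^{\otimes m}\otimes\1$ and has $p:=\tr[\Lambda\rho^{\otimes m}]>0$. We put $\kappa:=\|\tr_{S^m}[\Lambda\gamma^{\otimes m}]\|_\infty\in(0,1]$.
\item[(b)] Projectors $P$ and $R$ on $S'^mM'^m$, a state $\sigma$ on $M'^m$, and numbers $t,\lambda,\mu>0$, such that $P$ has rank $k\geq1$, commutes with $\gamma'^{\otimes m}\otimes\1$, and
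\begin{align}
P/k\leq t\,\gamma'^{\otimes m}\otimes\sigma,\qquad \lambda R\leq\rho'^{\otimes m},\qquad PRP\geq\mu P. \label{eq:template}
\end{align}
\end{itemize}
Its \emph{score} is the vector $y=(y_1,y_2,y_3):=\big(\ln(\mu p),\ \ln(\mu\lambda k),\ \ln\frac{\mu p}{\kappa t}\big)$.
\end{definition}

Taking the trace in Eq.~\eqref{eq:template} gives $t\geq1$. The tensor product of two templates is a template, and their lengths and scores add.

\begin{lemma}
\label{lem:scheme}
For every template of length $n$ and every $x\in\mathbb{R}$, some QFTO converts $n$ copies with work at most $\beta^{-1}x$ and overlap
\begin{align}
1-\varepsilon\geq\tfrac1{16}\exp\min\{y_1,\ y_2,\ y_3+x\}.
\end{align}
For $x=0$, it uses no battery.
\end{lemma}

\begin{proof}
We complete the test and the prepared state in the manner of Ref.~\cite[Appendices~C and D]{JGW}. Tensor powers are suppressed in the notation.

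Choose $(|S_0|,|S_1|)=(\lfloor e^x\rfloor,1)$ if $x\geq0$ and $(1,\lceil e^{-x}\rceil)$ otherwise, so that $e^x/2\leq|S_0|/|S_1|\leq e^x$. Let $\Gamma$ and $\Gamma'$ be the Gibbs states of $S_0S$ and $S_1S'$. Put
\begin{align}
\eta:=\min\Big\{1,\frac{|S_0|}{|S_1|\kappa t}\Big\},\qquad
\Omega_1:=\frac\eta2\Big(\op{0}_{S_0}\otimes\Lambda+\1_{S_0S}\otimes\frac{\kappa\1_M-\tr_S[\Lambda\gamma]}{|S_0|}\Big),\qquad
\Omega_0:=\1-\Omega_1.
\end{align}
Then $0\leq\Omega_1\leq\1$ and $\tr_{S_0S}[\Omega_1\Gamma]=q\1_M$, where $q:=\eta\kappa/(2|S_0|)\leq1/(2|S_1|t)\leq1/2$. Next put
\begin{align}
\theta_1:=\tfrac12\big(\op{0}_{S_1}\otimes P/k+\Gamma'\otimes\sigma\big),\qquad
\bar\sigma:=\tr_{S_1S'}[\theta_1],\qquad
\theta_0:=\frac{\Gamma'\otimes\bar\sigma-q\theta_1}{1-q}.
\end{align}
Since $\theta_1\leq|S_1|t\,\Gamma'\otimes\sigma\leq2|S_1|t\,\Gamma'\otimes\bar\sigma$, both $\theta_0$ and $\theta_1$ are states with marginal $\bar\sigma$ on $M'$. The scheme is
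\begin{align}
\ch{N}[X]:=\tr[\Omega_0X]\,\theta_0+\tr[\Omega_1X]\,\theta_1. \label{eq:scheme}
\end{align}

To put it in the form~\eqref{eq:qfgo}, let $\psi_{L_1M'}$ purify $\bar\sigma$, with $|L_1|=\operatorname{rank}\bar\sigma$. The map $\ch{C}\mapsto\ch{C}[\psi]$ is an affine bijection from channels $L_1\to S_1S'$ to states with marginal $\bar\sigma$. Let $\ch{C}_i$ correspond to $\theta_i$. Then $(1-q)\ch{C}_0+q\ch{C}_1$ replaces every input state by $\Gamma'$. The memory prepares $\psi$ and sends $L=ML_1$. The control operation measures $(\Omega_0,\Omega_1)$ and applies $\ch{C}_i$ upon outcome $i$. It maps $\Gamma\otimes Y_L$ to $((1-q)\ch{C}_0+q\ch{C}_1)[\tr_MY]=\tr[Y]\,\Gamma'$, so $\ch{N}$ is a QFGO. The operators $\Omega_i$ and $\theta_i$ commute with the system Hamiltonians, so $\ch{N}$ is a QFTO by Proposition~\ref{prop:thermal}.

Write $\hat P:=\op{0}_{S_1}\otimes P$ and $\hat R:=\op{0}_{S_1}\otimes R$. The output $\theta$ and the target $\theta'$ satisfy $\theta\geq\frac{\eta p}{4k}\hat P$ and $\theta'\geq\lambda\hat R$. If $T$ projects onto the negative eigenspace of $\theta-\theta'$, then $1-\varepsilon=\tr[T\theta]+\tr[(\1-T)\theta']$. As in the argument of Nussbaum and Szko{\l}a~\cite{NS}, the inequality $\|\hat P\hat R\|_2\leq\|\hat PT\|_2+\|(\1-T)\hat R\|_2$ gives
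\begin{align}
\tr[T\hat P]+\tr[(\1-T)\hat R]\geq\tfrac12\tr[PR]\geq\tfrac12k\mu.
\end{align}
Hence $1-\varepsilon\geq\frac\mu2\min\{\eta p/4,\lambda k\}$. The claim follows from $\eta\geq\frac12\min\{1,e^x/(\kappa t)\}$.
\end{proof}

Templates with nearly optimal scores are constructed in SM, Sec.~\ref{sec:templates}.

\textbf{\textit{Appendix~C: Relation to earlier bounds}}---With $r=\ln\frac1{1-\varepsilon}$, the lower bounds on $\beta W_1^\varepsilon$ in Ref.~\cite[Appendix~E]{JGW} are
\begin{align}
A&=\sup_{1/2<\alpha'<1}\Big(\sw{I}^\downarrow_{\alpha'}(\rho'\|\gamma')-\sw{I}^\downarrow_{\alpha'/(2\alpha'-1)}(\rho\|\gamma)-\frac{2\alpha'r}{1-\alpha'}\Big),\\
B&=\sup_{0<\alpha'<1}\Big(I^\downarrow_{\alpha',1}(\rho'\|\gamma')-I^\downarrow_{2-\alpha',1}(\rho\|\gamma)-\frac{2r}{1-\alpha'}\Big).
\end{align}
By the Araki--Lieb--Thirring inequality [fact (F2) in SM], $D_{a,z}$ is nondecreasing in $z$ for $a<1$ and nonincreasing in $z$ for $a>1$. For $\alpha=\alpha'/(2\alpha'-1)$, Eq.~\eqref{eq:inverse} gives $z=2\alpha'\geq\alpha'$ and $1/u=2\alpha'/(1-\alpha')$, so $w^\star(r)\geq A$. For $\alpha=2-\alpha'$, it gives $z=2$ and $1/u=2/(1-\alpha')$, so $w^\star(r)\geq B$.

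Now let both memories be trivial and take $w=0$, for which our scheme needs no battery. Apply Theorem~\ref{thm:exponent} to $\rho^{\otimes a}$ and $\rho'^{\otimes b}$, with $a,b$ positive integers. For invertible $\gamma$ and $\gamma'$, the strong converse exponent per input copy for converting the dichotomy $(\rho,\gamma)$ into $(\rho',\gamma')$ at rate $b/a$ is then
\begin{align}
\sup_{(s,u)\in\T}u\Big(\frac baD_{\alpha',z}(\rho'\|\gamma')-\sw{D}_\alpha(\rho\|\gamma)\Big).
\end{align}
If $[\rho',\gamma']=0$, the parameter $z$ is immaterial and this agrees with Ref.~\cite[Theorem~6]{LB}. If $\rho'$ is pure, then $D_{\alpha',z}=D_{1-u,1}$ and the supremum is approached as $s\to0$, which agrees with Ref.~\cite[Theorem~4]{BY}.

\clearpage
\setcounter{equation}{0}
\setcounter{theorem}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thetheorem}{S\arabic{theorem}}
\renewcommand{\theremark}{S\arabic{remark}}
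\setcounter{secnumdepth}{3}

\begin{center}
\textbf{\large Supplemental Material: Exact Strong Converse Exponent of the Second Law with Quantum Feedback}
\end{center}

\section{Thermal operations with quantum feedback}
\label{sec:thermal}

Thermal operations preserve Gibbs states, are covariant under time translations, and are closed under composition and tensor products. We also use the following theorem~\cite{Janzing,HO}.
\begin{itemize}
\item[(F0)] Let two states, possibly of different systems, be diagonal in energy eigenbases. If a stochastic matrix maps the first state to the second and the first Gibbs state to the second, then a thermal operation converts the first state into the second.
\end{itemize}

\begin{proof}[Proof of Proposition~\ref{prop:thermal}]
A QFTO is covariant because its control operation is covariant and its link has a trivial Hamiltonian.

Conversely, let $\ch{N}=\ch{F}\circ\ch{E}$ be a covariant QFGO, and give $L$ the trivial Hamiltonian. Let $\ch{U}_\tau$ denote time evolution of the system. Replacing $\ch{F}$ by the long-time average of $\ch{U}_{-\tau}\circ\ch{F}\circ\ch{U}_\tau$ preserves both $\ch{N}$ and Kelvin's principle. We may thus assume that $\ch{F}$ is a covariant channel from $Q:=SL$ to $S'$. Kelvin's principle gives $\ch{F}[\gamma_Q]=\gamma'$.

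By the covariant Stinespring theorem~\cite{KW}, $\ch{F}$ has a dilation $J:Q\to Q':=S'B$ with $JH_Q=H_{Q'}J$ for a suitable Hamiltonian of $B$. Let $U$ act on $QQ'$ by $\ket{\phi}\otimes J\ket{\chi}\mapsto\ket{\chi}\otimes J\ket{\phi}$, and as the identity on $Q\otimes(\operatorname{ran}J)^\perp$. This unitary conserves energy. Fix an eigenvector $\ket{e}$ of $H_Q$. If $Q'$ starts in the energy eigenstate $J\ket{e}$, then applying $U$ and discarding $QB$ implements $\ch{F}$.

Let $A$ have a trivial Hamiltonian and dimension $|A|\geq2$, with $1/|A|$ at most the Gibbs population of $J\ket{e}$. Sending $\ket{0}_A$ to $J\ket{e}$ and every other basis state to $(|A|\gamma_{Q'}-J\op{e}J^\dagger)/(|A|-1)$ defines a Gibbs-preserving stochastic matrix. By (F0), a thermal operation prepares $J\ket{e}$ from $\ket{0}_A$. Hence some thermal operation $\ch{G}_{QA\to S'}$ satisfies $\ch{G}[X\otimes\op{0}]=\ch{F}[X]$ for all $X$.

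Put $\Pi:=\1_Q\otimes\op{0}_A$ and $\gamma^\perp:=\gamma_Q\otimes(\1_A-\op{0})/(|A|-1)$. Since $\ch{G}$ and $\ch{F}$ both preserve Gibbs states, $\ch{G}[\gamma^\perp]=\gamma'$. The channel
\begin{align}
\ch{D}[X]:=\Pi X\Pi+\tr[(\1-\Pi)X]\,\gamma^\perp
\end{align}
is thermal. Indeed, one first applies $2\Pi-\1$ controlled by a maximally mixed qubit with a trivial Hamiltonian. One then swaps $\operatorname{ran}(\1-\Pi)$ with a bath that is a copy of this subspace, acting trivially on $\operatorname{ran}\Pi$. Therefore
\begin{align}
(\ch{G}\circ\ch{D})[X]=\ch{F}\big[\bra{0}_AX\ket{0}_A\big]+\tr[(\1-\Pi)X]\,\gamma'
\end{align}
is thermal. It maps $\gamma_S\otimes Y_{LA}$ to $\tr[Y]\gamma'$ for every $Y$, so it obeys Kelvin's principle for the link $LA$. Letting the memory send $A$ in the state $\ket{0}$ along with $L$ realizes $\ch{N}$ as a QFTO.
\end{proof}

\begin{remark}[No memory]
\label{rem:plain}
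If $M$ and $M'$ are trivial, the output of Eq.~\eqref{eq:scheme} can be produced by a thermal operation alone. Dephasing in a joint eigenbasis of $\Omega_1$ and $\Gamma$ is thermal and does not change that output. The states $\theta_0$, $\theta_1$, and $\Gamma'$ commute with one another. After the dephasing, $\ch{N}$ is thus a Gibbs-preserving stochastic matrix, and (F0) applies.
\end{remark}

\section{Generalized mutual informations}
\label{sec:gmi}

Besides H\"older's inequality and the operator monotonicity and concavity of $x\mapsto x^a$ for $0<a\leq1$, we use the following known facts.
\begin{itemize}
\item[(F1)] For states $\theta,\theta'$ and $0<s<1$, we have $1-\delta(\theta,\theta')\leq\tr[\theta^{1-s}\theta'^s]$~\cite{Aud}.
\item[(F2)] For $A,B\geq0$, $q>0$, and $0<a\leq1$, we have $\tr[(B^aA^aB^a)^q]\leq\tr[(BAB)^{aq}]$~\cite{Araki}.
\item[(F3)] For $a>1$, $\sw{D}_a$ obeys the data-processing inequality, is nondecreasing in $a$, and lies between $D$ and the max-relative entropy. For $a<1$, $D_{a,1}$ is nondecreasing in $a$ and tends to $D$ as $a\to1$~\cite{Tom}.
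\item[(F4)] For any matrix $X$ and $0<u\leq uz\leq1$, the function $A\mapsto\tr[(XA^uX^\dagger)^z]$ is concave on $A\geq0$~\cite[Theorem~1.1]{CL}.
\item[(F5)] The GMI $\sw{I}^\downarrow_\alpha$ is additive under tensor products~\cite[Lemma~7]{HT}.
\item[(F6)] There is a permutation-invariant \emph{universal state} $\omega$ on $M^m$, with at most $(m+1)^{|M|}$ distinct eigenvalues, such that $\sigma\leq(m+1)^{|M|^2}\omega$ for every permutation-invariant state $\sigma$~\cite[Lemma~1]{HT}.
\end{itemize}

\begin{proof}[Proof of Proposition~\ref{prop:gmi}(i)]
H\"older's inequality gives $\|\xi^{u/2}\rho^{s/2}\|_{2z}\leq\|\xi^{u/2}\|_{2/u}\|\rho^{s/2}\|_{2/s}=1$, so $D_{\alpha',z}\geq0$ by Eq.~\eqref{eq:norms}. For $\xi=\gamma\otimes\1/|M|$, we have $\|\rho^{s/2}\xi^u\rho^{s/2}\|_z\geq\|\xi^{-1}\|_\infty^{-u}\|\rho^s\|_z\geq\|\xi^{-1}\|_\infty^{-u}$, since $sz<1$. This gives the upper bound. The sandwiched case follows from (F3) with the same $\xi$.
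\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gmi}(ii)]
The sandwiched case is (F5). For $I^\downarrow_{\alpha',z}$, we tensorize the optimality condition, as is done for related quantities in Ref.~\cite{RT}. Put $X:=\rho^{s/2}(\gamma^{u/2}\otimes\1)$ and
\begin{align}
f(\sigma):=\tr\big[(X(\1_S\otimes\sigma^u)X^\dagger)^z\big].
\end{align}
We must show that $\max_\sigma f(\sigma)$ is multiplicative under tensor powers. This maximum is continuous in $\rho$, so we may assume $\rho>0$. The function $f$ is concave by (F4), because $z>1$ and $uz<1$.

Every maximizer is invertible. To see this, suppose that $\sigma\ket{v}=0$ for a unit vector $\ket{v}$. Since $\tr[(A+B)^z]\geq\tr[A^z]+\tr[B^z]$ for $A,B\geq0$,
\begin{align}
f\big((1-a)\sigma+a\op{v}\big)\geq(1-a)^{uz}f(\sigma)+a^{uz}f(\op{v}).
\end{align}
The right-hand side exceeds $f(\sigma)$ for small $a>0$, as $uz<1$ and $f(\op{v})>0$.

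At an invertible $\sigma$, the derivative of $f$ in the direction $Y$ is $z\tr[T_\sigma\ch{L}_\sigma(Y)]$. Here $\ch{L}_\sigma$ is the derivative of $\sigma\mapsto\sigma^u$, and
\begin{align}
T_\sigma:=\tr_S\big[X^\dagger(X(\1_S\otimes\sigma^u)X^\dagger)^{z-1}X\big].
\end{align}
In an eigenbasis of $\sigma$, the map $\ch{L}_\sigma$ multiplies entrywise by the positive divided differences of $x^u$. It is therefore self-adjoint and invertible, and $\ch{L}_\sigma(\sigma^{1-u})=u\1$. By concavity, an invertible state $\sigma$ is a maximizer exactly when $\ch{L}_\sigma(T_\sigma)\propto\1$, that is, when $T_\sigma\propto\sigma^{1-u}$. For the $n$-copy problem, $T_{\sigma^{\otimes n}}=T_\sigma^{\otimes n}$. Hence the tensor power of a maximizer is a maximizer.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gmi}(iii)]
Take inverses on the support of $\xi$. By (F1) and H\"older's inequality,
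\begin{align}
1-\delta(\theta,\theta')\leq\big\|\theta^{\frac{1-s}2}\theta'^{\frac s2}\big\|_2^2
\leq\big\|\theta^{\frac{1-s}2}\xi^{-\frac u2}\big\|_{\frac2{1-s-u}}^2\,\big\|\xi^{\frac u2}\theta'^{\frac s2}\big\|_{\frac{2}{s+u}}^2.
\end{align}
The last factor is $e^{-uD_{\alpha',z}(\theta'\|\xi)}$ by Eq.~\eqref{eq:norms}. For the other factor, apply (F2) with $A=\theta$, $B=\xi^{-u/(2(1-s))}$, $a=1-s$, and $q=1/(1-s-u)$. Since $aq=\alpha$,
\begin{align}
\Big(\tr\big[(\xi^{-\frac u2}\theta^{1-s}\xi^{-\frac u2})^q\big]\Big)^{1/q}\leq\big(\tr[(B\theta B)^\alpha]\big)^{1/q}=\|B\theta B\|_\alpha^{1-s}=e^{u\sw{D}_\alpha(\theta\|\xi)}.
\end{align}
Multiplying the two estimates proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gmi}(iv)]
Consider
\begin{align}
F_u(\xi):=-\frac1u\ln\big\|\rho^{\frac s2}\xi^u\rho^{\frac s2}\big\|_z,\qquad z=\frac1{s+u},
\end{align}
in two cases. For fixed $s<1$ and $u\downarrow0$, it is $D_{\alpha',z}(\rho\|\xi)$. For $s=1$ and $u\uparrow0$, it is $\sw{D}_{1/(1+u)}(\rho\|\xi)$. In both cases we show that
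\begin{align}
\min_\sigma F_u(\gamma\otimes\sigma)=I(\rho\|\gamma)-\frac u2V_s+o(|u|). \label{eq:expansion}
\end{align}
This suffices, because the order $\alpha$ in Eq.~\eqref{eq:orders} satisfies $1/\alpha=1-u/(1-s)$.

We may restrict $M$ to the support of $\rho_M$. In the first case this follows from $\Pi\sigma^u\Pi\leq(\Pi\sigma\Pi)^u$, with $\Pi$ the support projector. In the second it follows from data processing. So assume $\rho_M>0$.

Fix $\xi>0$. Put $d:=D(\rho\|\xi)$ and $Z:=\ln\rho-\ln\xi-d\1$, and define $V_s(\xi)$ by Eq.~\eqref{eq:variance} with this $Z$. On the support of $\rho$, write
\begin{align}
e^{ud}\rho^{\frac s2}\xi^u\rho^{\frac s2}=B^{\frac12}YB^{\frac12},\qquad B:=\rho^{1/z},\qquad Y:=e^{ud}\rho^{-\frac u2}\xi^u\rho^{-\frac u2}.
\end{align}
In the eigenbasis of $\rho$, we have $Y_{ij}=\delta_{ij}-uZ_{ij}+O(u^2)$ and
\begin{align}
Y_{ii}=\bra{i}e^{-u(\ln p_i-\ln\xi-d)}\ket{i}=1-uZ_{ii}+\frac{u^2}2\sum_j|Z_{ij}|^2+O(u^3),
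\end{align}
where the sum over $j$ includes the kernel of $\rho$. Put $b_i:=p_i^{1/z}$. Expanding the trace function to second order around $B$, and using $\sum_ip_iZ_{ii}=0$, gives
\begin{align}
\tr\big[(B^{\frac12}YB^{\frac12})^z\big]=1+\frac{zu^2}2\Big(\sum_{i,j}p_i|Z_{ij}|^2+\sum_{p_i,p_j>0}\frac{p_ib_j-p_jb_i}{b_i-b_j}|Z_{ij}|^2\Big)+O(u^3).
\end{align}
The quotient is read as $(z-1)p_i$ when $p_i=p_j$. After symmetrizing the first sum, the identity
\begin{align}
\frac{p_i+p_j}2+\frac{p_ib_j-p_jb_i}{b_i-b_j}=\frac{(p_i-p_j)(b_i+b_j)}{2(b_i-b_j)}
\end{align}
shows that the bracket is $\sum_{i,j}K_{s+u}(p_i,p_j)|Z_{ij}|^2=V_s(\xi)+O(u)$. Therefore
\begin{align}
F_u(\xi)=D(\rho\|\xi)-\frac u2V_s(\xi)+O(u^2). \label{eq:local}
\end{align}
The remainder is uniform for $\xi$ near $\gamma\otimes\rho_M$, because $uF_u(\xi)$ is jointly smooth there. Choosing $\sigma=\rho_M$ proves ``$\leq$'' in Eq.~\eqref{eq:expansion}.

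For the reverse inequality, let $\sigma_u$ be a minimizer and fix $a\in(0,1)$. For small $|u|$, facts (F2) and (F3) give $F_u(\gamma\otimes\sigma_u)\geq D_{a,1}(\rho\|\gamma\otimes\sigma_u)$. Hence every limit point $\sigma_0$ of $\sigma_u$ satisfies $D_{a,1}(\rho\|\gamma\otimes\sigma_0)\leq I(\rho\|\gamma)$. Let $a\to1$ and use
\begin{align}
D(\rho\|\gamma\otimes\sigma)=I(\rho\|\gamma)+D(\rho_M\|\sigma). \label{eq:chain}
\end{align}
This forces $\sigma_0=\rho_M$, so $\sigma_u\to\rho_M$. Now Eq.~\eqref{eq:local} at $\xi=\gamma\otimes\sigma_u$, Eq.~\eqref{eq:chain}, and the continuity of $V_s(\xi)$ prove ``$\geq$''.
\end{proof}

\section{Work costs}
\label{sec:work}

\subsection{Construction of templates}
\label{sec:templates}

For $(s,u)\in\T$, put $\pi(s,u):=(1-s-u,\,s,\,u)$. These are exactly the probability vectors in $\mathbb{R}^3$ with positive entries. The score of a template satisfies
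\begin{align}
e^{\pi(s,u)\cdot y}=\big[p^{1-s}\kappa^{-u}\big]\,\big[\mu(\lambda k)^st^{-u}\big], \label{eq:factor}
\end{align}
so its two parts can be optimized separately.

\begin{lemma}[Weighted scores]
\label{lem:weighted}
There is a constant $c$, depending only on the initial and target states, such that the following hold for every $m\geq1$.
\begin{itemize}
\item[(i)] Every template of length $m$ has $\pi(s,u)\cdot y\leq-muG(s,u)$ for all $(s,u)\in\T$.
\item[(ii)] There is a finite set of templates of length $m$ which, for each $(s,u)\in\T$, contains one with
\begin{align}
\pi(s,u)\cdot y\geq-muG(s,u)-c\ln(m+1).
\end{align}
\end{itemize}
\end{lemma}

\begin{proof}
Abbreviate $\sw{I}:=\sw{I}^\downarrow_\alpha(\rho\|\gamma)$, $I':=I^\downarrow_{\alpha',z}(\rho'\|\gamma')$, and $\varrho:=\rho'^{\otimes m}$. We use $\alpha(1-s-u)=1-s$ and $(\alpha-1)(1-s-u)=u$.

(i) Let $\tau_M$ attain $\sw{I}$. Since $\tr[\Lambda(\gamma\otimes\tau)^{\otimes m}]\leq\kappa$, data processing under the test $\Lambda$ gives $p^\alpha\kappa^{1-\alpha}\leq e^{m(\alpha-1)\sw{I}}$. Raising this to the power $1-s-u$ yields $p^{1-s}\kappa^{-u}\leq e^{mu\sw{I}}$. Next, by Proposition~\ref{prop:gmi}(ii), Eq.~\eqref{eq:template}, and operator monotonicity,
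\begin{align}
e^{-muI'}\geq\big\|\varrho^{\frac s2}(\gamma'^{\otimes m}\otimes\sigma)^u\varrho^{\frac s2}\big\|_z
\geq(kt)^{-u}\|P\varrho^sP\|_z\geq(kt)^{-u}\lambda^s\|PRP\|_z\geq\mu(\lambda k)^st^{-u}.
\end{align}
The last step uses $\|P\|_z=k^{s+u}$. Equation~\eqref{eq:factor} now gives (i).

(ii) \emph{The tests.} We use the pinching method of Refs.~\cite{MO,HT}. Let $\omega$ be the universal state on $M^m$, and put $g:=(m+1)^{|M|^2}$ and $\xi:=\gamma^{\otimes m}\otimes\omega$. Pinch $\rho^{\otimes m}$ with the products of the spectral projectors of $\gamma^{\otimes m}$ and $\omega$, and call the result $\hat\rho$. The number $\nu$ of these products is polynomially bounded in $m$, and the pinching inequality gives $\rho^{\otimes m}\leq\nu\hat\rho$.

The operator $X:=\hat\rho\,\xi^{-1}\geq0$ is permutation invariant and commutes with the pinching projectors. Since $\omega\geq\1/(g|M|^m)$, we have $X\leq e^\ell\1$ for an integer $\ell=O(m)$. Put $\Lambda_{-1}:=\1$, and for $0\leq j\leq\ell$ let $\Lambda_j$ be the spectral projector of $X$ for $[e^j,\infty)$. These tests commute with $\gamma^{\otimes m}\otimes\1$. Their parameters satisfy $p_j=\tr[\Lambda_j\hat\rho]$ and $\tr[\Lambda_j\xi]\leq e^{-j}p_j$.

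The operator $\tr_{S^m}[\Lambda_j\gamma^{\otimes m}]$ is permutation invariant, so its norm $\kappa_j$ is its expectation in a permutation-invariant state. By (F6),
\begin{align}
\kappa_j\leq g\,\tr[\Lambda_j\xi]\leq g\,e^{-j}p_j. \label{eq:kappa}
\end{align}
On the other hand, (F5) and the pinching inequality give
\begin{align}
e^{m(\alpha-1)\sw{I}}\leq e^{(\alpha-1)\sw{D}_\alpha(\rho^{\otimes m}\|\xi)}\leq\nu^\alpha\tr[\hat\rho X^{\alpha-1}]\leq\nu^\alpha(\ell+2)\max_je^{(j+1)(\alpha-1)}p_j.
\end{align}
A maximizing $j$ has $p_j>0$. Raising to the power $1-s-u$ and using Eq.~\eqref{eq:kappa}, we obtain for this $j$
\begin{align}
e^{mu\sw{I}}\leq e\,\nu(\ell+2)\,e^{ju}p_j^{1-s-u}\leq e\,\nu g(\ell+2)\,p_j^{1-s}\kappa_j^{-u}. \label{eq:tests}
\end{align}

\emph{The prepared states.} Let $\omega'$ be the universal state on $M'^m$, and put $g':=(m+1)^{|M'|^2}$. Write
\begin{align}
\xi':=\gamma'^{\otimes m}\otimes\omega'=\sum_j\xi_j\Pi_j,\qquad \varrho=\sum_i\lambda_iR_i.
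\end{align}
Here the $\Pi_j$ are products of spectral projectors of the two tensor factors, and the $R_i$ are the spectral projectors of $\varrho$ for its positive eigenvalues. The number $\nu'$ of pairs $(i,j)$ is polynomially bounded in $m$.

For each pair, list the positive eigenvalues of $\Pi_jR_i\Pi_j$ as $\mu_{ij1}\geq\mu_{ij2}\geq\cdots$ and fix orthonormal eigenvectors. Let $P_{ijk}\leq\Pi_j$ project onto the first $k$ of them. Then
\begin{align}
(P,R,\sigma,t,\lambda,\mu)=\big(P_{ijk},\,R_i,\,\omega',\,1/(k\xi_j),\,\lambda_i,\,\mu_{ijk}\big)
\end{align}
satisfies Eq.~\eqref{eq:template}, and $P$ commutes with $\gamma'^{\otimes m}\otimes\1$. For these data, $\mu(\lambda k)^st^{-u}=\xi_j^u\lambda_i^sk^{1/z}\mu_{ijk}$.

Let $\tau'_{M'}$ attain $I'$. By (F6), $(\gamma'\otimes\tau')^{\otimes m}\leq g'\xi'$. Operator monotonicity and the triangle inequality give
\begin{align}
e^{-muI'}\leq g'\big\|\xi'^{\frac u2}\varrho^{\frac s2}\big\|_{2z}^2\leq g'\nu'^2\max_{i,j}\xi_j^u\lambda_i^s\|\Pi_jR_i\Pi_j\|_z.
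\end{align}
Put $h:=1+m\ln(|S'||M'|)$. Bounding a harmonic sum, we have $\sum_k\mu_{ijk}^z\leq h\max_kk\mu_{ijk}^z$. Since $z>1$, some triple $(i,j,k)$ therefore satisfies
\begin{align}
e^{-muI'}\leq g'\nu'^2h\;\mu(\lambda k)^st^{-u}. \label{eq:states}
\end{align}

Pair every test having $p_j>0$ with every triple. This finite set of templates does not depend on $(s,u)$. The prefactors in Eqs.~\eqref{eq:tests} and \eqref{eq:states} do not depend on $(s,u)$ either, and they are polynomially bounded in $m$. Equation~\eqref{eq:factor} now gives (ii).
\end{proof}

Lemma~\ref{lem:weighted} controls weighted averages of the score, whereas Lemma~\ref{lem:scheme} needs all three entries at once. We pass from one to the other by a minimax argument, followed by a rounding step in the spirit of the Shapley--Folkman lemma~\cite{Starr}. Blocks of geometrically decreasing lengths keep the total loss at $O(\ln^2n)$. Inequalities between vectors are entrywise, and $\mathbf{1}:=(1,1,1)$. Define
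\begin{align}
\mathcal{K}:=\{v\in\mathbb{R}^3:\ \pi(s,u)\cdot v\leq-uG(s,u)\ \ \forall(s,u)\in\T\}.
\end{align}

\begin{lemma}[Attainable scores]
\label{lem:rounding}
There are numbers $d_n=O(\ln^2(n+1))$ such that, for every $n\geq1$ and every $v\in\mathcal{K}$, some template of length $n$ has $y\geq nv-d_n\mathbf{1}$.
\end{lemma}

\begin{proof}
The set $\mathcal{K}$ is convex and closed under decreasing any entry. It contains $y/m$ for every template of length $m$, by Lemma~\ref{lem:weighted}(i). The function $G$ is bounded by Proposition~\ref{prop:gmi}(i). Letting $\pi$ approach the three vertices thus shows that the entries of vectors in $\mathcal{K}$ are uniformly bounded above. For $n\leq3$, any fixed template therefore proves the claim with a finite $d_n$.

Let $n\geq4$, and assume the claim for smaller lengths. Put $m:=\lfloor n/4\rfloor$ and $c_m:=c\ln(m+1)$. For the finite set in Lemma~\ref{lem:weighted}(ii), we have $\max_y\pi\cdot(y-mv)\geq-c_m$ for every positive probability vector $\pi$. By continuity, this holds for every probability vector. By von Neumann's minimax theorem, some convex combination of the scores satisfies
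\begin{align}
\sum_iq_iy^{(i)}\geq mv-c_m\mathbf{1}. \label{eq:mixture}
\end{align}
By Carath\'eodory's theorem, four terms suffice. We may thus assume $q_1\geq1/4\geq m/n$. Define
\begin{align}
v':=\frac{nv-y^{(1)}-(n/m)c_m\mathbf{1}}{n-m}.
\end{align}
Equation~\eqref{eq:mixture} gives
\begin{align}
v'\leq\sum_i\frac{nq_i-m\delta_{i1}}{n-m}\,\frac{y^{(i)}}m.
\end{align}
The right-hand side is a convex combination of points of $\mathcal{K}$, so $v'\in\mathcal{K}$.

By the induction hypothesis, some template of length $n-m$ has score at least $(n-m)v'-d_{n-m}\mathbf{1}$. Its tensor product with the template of score $y^{(1)}$ has score at least $nv-(d_{n-m}+(n/m)c_m)\mathbf{1}$. Since $n/m\leq7$, we may take $d_n:=d_{n-m}+7c\ln(n+1)$. Since $n-m\leq6n/7$, this recursion has $O(\ln n)$ steps.
\end{proof}

\subsection{Strong converse exponent}

We now prove Theorems~\ref{thm:single} and \ref{thm:exponent}.

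\begin{proof}[Proof of achievability]
Put $v:=-(E(w),\,E(w),\,E(w)+w)$. By Eq.~\eqref{eq:E},
\begin{align}
\pi(s,u)\cdot v=-E(w)-uw\leq-uG(s,u)\qquad\forall(s,u)\in\T,
\end{align}
so $v\in\mathcal{K}$. Lemma~\ref{lem:rounding} provides a template of length $n$ with $\min\{y_1,y_2,y_3+nw\}\geq-nE(w)-d_n$. Lemma~\ref{lem:scheme}, with $x=nw$, turns it into a QFTO of overlap at least $e^{-nE(w)-d_n}/16$. Since $d_n$ does not depend on $w$, this proves Eq.~\eqref{eq:direct}.
\end{proof}

\begin{proof}[Proof of optimality]
Let $\ch{N}_{S_0SM\to S_1S'M'}$ be a QFGO with error $\varepsilon$, and let $\Gamma$ and $\Gamma'$ be the Gibbs states of $S_0S$ and $S_1S'$. Fix $(s,u)\in\T$, and let $\sigma_M$ attain $\sw{I}^\downarrow_\alpha(\rho\|\gamma)$. By Eq.~\eqref{eq:qfgo}, $\xi:=\ch{N}[\Gamma\otimes\sigma]$ equals $\Gamma'\otimes\sigma'$ for some state $\sigma'_{M'}$. Put $\theta:=\ch{N}[\op{0}\otimes\rho]$ and $\theta':=\op{0}\otimes\rho'$. Then
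\begin{align}
\sw{D}_\alpha(\theta\|\xi)&\leq\sw{D}_\alpha(\op{0}\otimes\rho\|\Gamma\otimes\sigma)=\ln|S_0|+\sw{I}^\downarrow_\alpha(\rho\|\gamma), \label{eq:in}\\
D_{\alpha',z}(\theta'\|\xi)&=\ln|S_1|+D_{\alpha',z}(\rho'\|\gamma'\otimes\sigma')\geq\ln|S_1|+I^\downarrow_{\alpha',z}(\rho'\|\gamma').
\end{align}
Here Eq.~\eqref{eq:in} is data processing, and it implies $\supp\,\theta\subseteq\supp\,\xi$. Proposition~\ref{prop:gmi}(iii) yields
\begin{align}
1-\varepsilon\leq\exp\Big(u\Big[\ln\frac{|S_0|}{|S_1|}-G(s,u)\Big]\Big).
\end{align}
Solving for the work and optimizing over $(s,u)$ proves Theorem~\ref{thm:single}. For $n$ copies, Proposition~\ref{prop:gmi}(ii) replaces $G$ by $nG$, which proves Eq.~\eqref{eq:converse}.
\end{proof}

The last assertion of Theorem~\ref{thm:exponent} is included in the next lemma.

\subsection{Large and moderate deviations of the work cost}

\begin{lemma}[Behavior at the threshold]
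\label{lem:threshold}
We have $E(w)>0$ for $w<\Delta$ and $E(w)=0$ for $w\geq\Delta$. Moreover, $w^\star(0)=\Delta$, and
\begin{align}
w^\star(r)=\Delta-\sqrt{2V_\star r}+o(\sqrt r)\qquad\text{as }r\downarrow0.
\end{align}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:weighted}, $-uG(s,u)$ is the supremum of $\pi(s,u)\cdot y/m$ over templates of all lengths $m$. Hence $\varphi(s,u):=u(\Delta-G(s,u))$ is convex on $\T$. By Proposition~\ref{prop:gmi}(iv), for each fixed $s$,
\begin{align}
f_u(s):=\frac{2\varphi(s,u)}{u^2}\longrightarrow f(s):=\frac V{1-s}+V'_s\qquad\text{as }u\downarrow0. \label{eq:limit}
\end{align}
By convexity, $\varphi(s,u)/u$ is nondecreasing in $u$, and it tends to zero as $u\downarrow0$. Thus $\varphi\geq0$ and $\sup_\T G=\Delta$. Together with the boundedness of $G$, this proves the assertions about $E$ and $w^\star(0)$.

It remains to estimate $\Delta-w^\star(r)=\inf_\T(\varphi+r)/u$. Fix $s$ and take $u=a\sqrt r$ with $a>0$. Equation~\eqref{eq:limit} gives
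\begin{align}
\limsup_{r\downarrow0}\frac{\Delta-w^\star(r)}{\sqrt r}\leq\inf_{s,a}\Big(\frac{af(s)}2+\frac1a\Big)=\sqrt{2V_\star}.
\end{align}
If $V_\star=0$, we are done because $\varphi\geq0$. Otherwise, fix $V_0\in(0,V_\star)$.

We claim that $f_u(s)\geq V_0$ for all $s\in(0,1-u)$ once $u$ is small. The functions $f_u$ are convex, so the convergence in Eq.~\eqref{eq:limit} is uniform on $[b,1-b]$ for each $b\in(0,1/4)$. For $s<b$, convexity gives
\begin{align}
f_u(s)\geq f_u(b)-\max\{0,\,f_u(2b)-f_u(b)\}.
\end{align}
As $u\downarrow0$, the right-hand side tends to a limit that is at least $V_\star-\max\{0,f(2b)-f(b)\}$. The slopes of the convex function $f$ on $(0,1/2)$ are bounded above, so $\max\{0,f(2b)-f(b)\}\to0$ as $b\to0$. The range $s>1-b$ is treated in the same way, using the points $1-b$ and $1-2b$. Choosing first $b$ and then $u$ small proves the claim.

So there is $u_0>0$ such that $\varphi(s,u)\geq V_0u^2/2$ whenever $u\leq u_0$. For such $u$, we have $(\varphi+r)/u\geq\sqrt{2V_0r}$. For $u>u_0$, monotonicity gives $(\varphi+r)/u\geq\varphi(s,u_0)/u_0\geq V_0u_0/2$, which exceeds $\sqrt{2V_0r}$ for small $r$. Letting $V_0\uparrow V_\star$ completes the proof.
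\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:work}]
Theorem~\ref{thm:single} and additivity give $\beta W_n^{\varepsilon_n}\geq nw^\star(r_n/n)$. Suppose that $r'_n:=r_n-C\ln^2n\geq0$, and put $w:=w^\star(r'_n/n)$. Then $nE(w)\leq r'_n$ by Eq.~\eqref{eq:E}. By Eq.~\eqref{eq:direct}, some QFTO with work at most $\beta^{-1}nw$ has overlap at least $e^{-r_n}=1-\varepsilon_n$. Therefore, under both QFGOs and QFTOs,
\begin{align}
n\,w^\star\Big(\frac{r_n}n\Big)\leq\beta W_n^{\varepsilon_n}\leq n\,w^\star\Big(\frac{r_n-C\ln^2n}n\Big). \label{eq:sandwich}
\end{align}

Statement (ii) follows from Eq.~\eqref{eq:sandwich} and Lemma~\ref{lem:threshold}. The function $w^\star$ is finite and convex, hence continuous on $(0,\infty)$, so Eq.~\eqref{eq:sandwich} also proves (i) for $r>0$. For $r=0$, the lower bound $w^\star(r_n/n)$ tends to $\Delta$ by Lemma~\ref{lem:threshold}. The matching upper bound follows from $W_n^{\varepsilon_n}\leq W_n^{\varepsilon_*}$, where $\varepsilon_*:=\inf_n\varepsilon_n>0$, and from Eq.~\eqref{eq:law}, which is Theorem~4 of Ref.~\cite{JGW}.
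\end{proof}

\end{document}
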